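# A HARDY CONDITION FOR WEAK CONVERGENCE OF THE TWO-SAMPLE EMPIRICAL PROCESS IN ALL ABSTRACT WIENER NORMS AND FOR CHERNOFF-SAVAGE THEOREMS WITH SQUARE INTEGRABLE SCORES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Two independent samples are drawn from fixed continuous distributions which are not completely separated, and the ratio of the sample sizes has a finite positive limit. The two-sample empirical process of Pyke and Shorack is interpolated linearly and centered at its mean. It is shown to converge weakly in every abstract Wiener norm of the Brownian bridge if and only if the relative density of the two distributions satisfies a condition of Hardy type. The same condition is necessary and sufficient for the asymptotic normality, about their means, of the linear rank statistics generated by all square integrable score functions. The additional condition under which the Chernoff-Savage centering may be used is determined exactly. Sufficient conditions for $c$ samples are also given.

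**1. Introduction.** Consider independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from fixed continuous distribution functions (df) $F$ and $G$. Put $N=m+n$ and $\lambda_N=m/N$. Throughout, $N\to\infty$ along a sequence of pairs $(m,n)$ for which $\lambda_N\in\Lambda=[\lambda_*,1-\lambda_*]$, where $\lambda_*>0$, and $\lambda_N\to\lambda_0$. Set

$$H_\lambda=\lambda F+(1-\lambda)G,\qquad K_\lambda=FH_\lambda^{-1},\qquad \bar K_\lambda=GH_\lambda^{-1},\qquad p_\lambda=\lambda K_\lambda'. \tag{1.1}$$

Since $\lambda K_\lambda(t)+(1-\lambda)\bar K_\lambda(t)=t$, the function $p_\lambda$ exists a.e., takes values in $[0,1]$ and has integral $\lambda$. The subscript is omitted when $\lambda=\lambda_N$ and is written $0$ when $\lambda=\lambda_0$.

Let $Z_i$ be 1 or 0 according as the $i$th smallest of the $N$ observations is an $X$ or a $Y$. For $v\in\mathbb R^N$ write $v(t)$ for the step function equal to $v_i$ on $I_i=((i-1)/N,i/N]$. Define

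$$\tilde L_N(t)=N^{1/2}\lambda_N^{-1}\int_0^t[Z(s)-p(s)]\,ds,\qquad L_N^\circ=\tilde L_N-E\tilde L_N. \tag{1.2}$$

The process of Pyke and Shorack (1968) is $L_N=N^{1/2}[F_mH_N^{-1}-K]$, where $F_m$, $G_n$ and $H_N$ denote the empirical df's of the two samples and of the pooled sample. One obtains $\tilde L_N$ from it by interpolating $F_mH_N^{-1}$ linearly between the points $i/N$. The two processes differ by at most $N^{1/2}/m$.

For $J\in L^2=L^2(0,1)$ put

$$T_N(J)=m^{-1}\sum_{i=1}^NZ_i\,N\!\int_{I_i}J,\qquad\text{so that}\qquad \int_0^1J\,d\tilde L_N=N^{1/2}\Big[T_N(J)-\int_0^1J\,dK\Big]. \tag{1.3}$$

Every linear rank statistic has the form $T_N(J_N)$, with $J_N$ the step function of its scores.

With $U_0$ and $V_0$ independent Brownian bridges, the limiting process is

$$L_0=\lambda_0^{-1}\{\lambda_0^{1/2}(1-p_0)\,U_0(K_0)-(1-\lambda_0)^{1/2}p_0\,V_0(\bar K_0)\}. \tag{1.4}$$

Under differentiability conditions on the $K_\lambda$, Theorems 4.1 and 5.1 of Pyke and Shorack give convergence to $L_0$ in weighted supremum metrics $\rho_q$ and in integral metrics $\|\cdot\|_\nu$. From this they derive a theorem of the type of Chernoff and Savage (1958).

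Other work has enlarged the class of scores. Hájek (1968) admits differences of monotone square integrable functions which are absolutely continuous inside $(0,1)$. Dupač and Hájek (1969) remove the absolute continuity under conditions on the df's, and Hoeffding (1973) treats the centering. In these results $J$ is locally of bounded variation, although for $F=G$ it is enough that $J\in L^2$ (Hájek (1961)). Closest to the present paper is van Zwet (1982), who deduces the asymptotic normality of a single rank statistic under a fixed alternative from that of a linear function of order statistics.

As for the process, Aly, Csörgő and Horváth (1987) study P-P and rank processes in supremum metrics under Chibisov-O'Reilly conditions. Beare and Kaji (2026) show that the P-P process converges in $L^1$ exactly when the P-P curve is absolutely continuous. Each of these results concerns a particular kind of metric.

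Here we ask under which alternatives there is convergence in *all* the separable norms that the Brownian bridge admits, and asymptotic normality for *all* $J\in L^2$. For a function $f$ on $(0,1)$ let

$$A(f)=\sup_{0<t<1/2}\ t\int_t^{1-t}f'(s)^2\,ds, \tag{1.5}$$

with $A(f)=\infty$ unless $f$ has a locally absolutely continuous version. Provided $0<P(X_1<Y_1)<1$ and one centers at the mean, the answer to both questions is $A(p_0)<\infty$ (Theorem 4.1). The norms include the Hölder norms of order below $\frac12$ and suprema over arbitrary pregaussian classes of scores. If the condition fails, there is a $J\in L^2$ for which no centering makes $N^{1/2}T_N(J)$ bounded in probability. Compared with Assumption 4.1 of Pyke and Shorack, the condition requires more smoothness inside $(0,1)$ but does not require limits at 0 and 1.

A reduction to the 1-sample empirical processes is not suited to this purpose, since their polygonal versions converge in Hölder norm only for orders below $\frac14$ (Hamadouche (1998)). Instead we condition on the pooled order statistics, as do Bickel and van Zwet (1978) and van Zwet (1982), and prove that the vector $Z$ is sub-Gaussian.

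Section 2 contains two lemmas on uniform order statistics, and Section 3 the inequality for $Z$. The main theorem is proved in Section 4. Section 5 treats the centering in (1.3), together with a local result valid for arbitrary continuous $F$ and $G$. The case of $c$ samples is taken up in Section 6.

**2. The uniform order statistics.** Let $\xi_1,\dots,\xi_N$ be independent and uniform on $(0,1)$, with order statistics $\xi_{(i)}=\xi_{N:i}$. We write $|a|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2$, and $\|Y\|_{(r)}=(E|Y|^r)^{1/r}$. The letter $r$ always denotes an integer $\ge2$. In this section $C$ denotes an absolute constant, not always the same.

Two known inequalities will be used. The weighted Hardy inequality of Muckenhoupt (1972), applied on each side of $\frac12$, gives

$$\int_0^1\Big(\int_{1/2}^x|\gamma f'|\,dt\Big)^2dx\le4A(f)\|\gamma\|_2^2,\qquad\gamma\in L^2. \tag{2.1}$$

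Next, let $Y$ be a bounded function of $\xi=(\xi_1,\dots,\xi_N)$, and let $Y_j'$ be its value when $\xi_j$ is replaced by an independent copy $\xi_j'$. By Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005),

$$\|Y-EY\|_{(r)}\le Cr^{1/2}\|\mathcal V\|_{(r/2)}^{1/2},\qquad \mathcal V=\sum_jE[(Y-Y_j')^2\mid\xi]. \tag{2.2}$$

LEMMA 2.1. *Let $0\le f\le1$, $A(f)<\infty$, $a\in\mathbb R^N$ and $Y=\sum a_if(\xi_{(i)})$. Then*

$$\|Y-EY\|_{(r)}\le C(1+A(f))^{1/2}r^{1/2}|a|.$$

PROOF. Let $|a|=1$. We first set aside a few terms, in the manner of Montgomery-Smith (1990). These are the terms with $i\le2r$, those with $i>N-2r$, and the $r$ terms with largest $|a_i|$. Together they contribute at most $(5r)^{1/2}$ to $|Y-EY|$. We may therefore assume that $N>4r$, $|a|\le1$, $\max a_i^2\le1/r$, and $a_i=0$ unless $2r<i\le N-2r$.

Let $n(t)=\#\{j:\xi_j\le t\}$ and $a_0=a_{N+1}=0$, and put

$$\gamma(t)=|a_{n(t)}|+|a_{n(t)+1}|,\qquad\Psi(x)=\Big|\int_{1/2}^x\gamma|f'|\,dt\Big|.$$

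Move $\xi_j$ to a position $x$, keeping the other points fixed. Then $Y$ is a locally absolutely continuous function of $x$. Its derivative is a.e. $a_kf'(x)$, where $k$ is the rank of the moving point, and $k$ equals $n(x)$ or $n(x)+1$. Hence $|Y-Y_j'|\le\Psi(\xi_j)+\Psi(\xi_j')$, and

$$\mathcal V\le2\sum_j\Psi(\xi_j)^2+2N\int_0^1\Psi^2.$$

Let $R_1=\max_{i\ge2r}i/(N\xi_{(i)})$, and let $R_2$ be the same quantity for the points $1-\xi_j$. Where $\gamma(t)\ne0$ we have $n(t)\ge2r$, and thus $n(t)\le R_1Nt$. By Fubini's theorem,

$$\sum_{\xi_j<1/2}\Psi(\xi_j)^2=\int_0^{1/2}n(t)\,2\Psi\gamma|f'|\,dt\le R_1N\int_0^{1/2}t\,2\Psi\gamma|f'|\,dt=R_1N\int_0^{1/2}\Psi^2.$$

The other half of the interval is treated with $R_2$. Now (2.1) gives

$$\mathcal V\le8A(f)(1+R_1+R_2)\,W,\qquad W=N\|\gamma\|_2^2. \tag{2.3}$$

Given the higher order statistics, $\xi_{(i)}/\xi_{(i+1)}$ is distributed as the maximum of $i$ uniform variables. Hence $(i-1)/\xi_{(i)}$ is a martingale as $i$ decreases from $N$ to $2r$. Also

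$$E\xi_{(2r)}^{-r}=\prod_{l=1}^r\frac{N+1-l}{2r-l}\le(N/r)^r.$$

Doob's inequality yields $\|R_1\|_{(r)}=\|R_2\|_{(r)}\le8$.

Finally, $W=N\sum_{i=0}^Nv_iD_i$, where the $D_i$ are the spacings and $v_i=(|a_i|+|a_{i+1}|)^2$. Thus $\sum v_i\le4$ and $\max v_i\le4/r$. Write $D_i=\omega_i/\Gamma$, with $\omega_i$ independent standard exponential variables and $\Gamma$ their sum. Since $\Gamma$ is independent of the spacings and has mean $N+1$, we have $\|W\|_{(r)}\le\|\sum v_i\omega_i\|_{(r)}$. Moreover

$$E\exp\Big(\frac r8\sum v_i\omega_i\Big)=\prod(1-rv_i/8)^{-1}\le e^r.$$

As $x^r\le(8/e)^re^{rx/8}$ for $x\ge0$, it follows that $\|W\|_{(r)}\le8$. By (2.3) and the Cauchy-Schwarz inequality, $\|\mathcal V\|_{(r/2)}\le CA(f)$. Apply (2.2). □

The second lemma concerns the means and is not needed until Section 5. Let $w(t)=t(1-t)$ and $\mathcal Lg=(wg')'$. The orthonormal Legendre polynomials $P_k$ on $(0,1)$ satisfy $\mathcal LP_k=-k(k+1)P_k$. With $\hat f_k=\int fP_k$, define

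$$Sf(t)=Ef(\xi_{(i)})\quad(t\in I_i),\qquad B_N(f)^2=N\sum_{k\ge1}\min(1,k^2/N)^2\hat f_k^2. \tag{2.4}$$

By Jensen's inequality $S$ is a contraction of $L^2$.

LEMMA 2.2. *Let $0\le f\le1$, $N\ge3$ and $\beta_N=N^{1/2}\|Sf-f\|_2$. Then*

$$\beta_N\le C(1+B_N(f)),\qquad B_N(f)\le C(1+A(f)^{1/2}+\beta_N).$$

PROOF. The first inequality follows the standard argument for operators of Bernstein type. Let $g=\sum_{k^2\le N}\hat f_kP_k$. Then

$$\|f-g\|_2\le N^{-1/2}B_N(f),\qquad\|\mathcal Lg\|_2\le2N^{1/2}B_N(f).$$

Since $w(t)g'(t)=\int_0^t\mathcal Lg=-\int_t^1\mathcal Lg$, the classical Hardy inequality gives $\|g'\|_2\le C\|\mathcal Lg\|_2$. Hence also $\|wg''\|_2\le C\|\mathcal Lg\|_2$.

By concavity, $|u-s|/w(s)\le|u-t|/w(t)$ for $s$ between $t$ and $u$. Taylor's formula therefore gives

$$|g(u)-g(t)-g'(t)(u-t)|\le(u-t)^2\,\mathcal M(t)/w(t),$$

where $\mathcal M$ is the uncentered Hardy-Littlewood maximal function of $wg''$. For $t\in I_i$ and $1<i<N$ we have $|E\xi_{(i)}-t|\le1/N$ and $E(\xi_{(i)}-t)^2\le Cw(t)/N$. On these cells, therefore, $|Sg-g|\le C(|g'|+\mathcal M)/N$. On the two end cells $|Sf-f|\le1$. The maximal theorem now yields

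$$\|Sf-f\|_2\le(2/N)^{1/2}+2\|f-g\|_2+C\|\mathcal Lg\|_2/N,$$

which proves the first inequality.

For the second, let $b_{N,t}$ be binomial $(N,t)$ and let $\zeta$ be an independent uniform variable. The adjoint of $S$ is given by $S^*g(t)=Eg((b_{N-1,t}+\zeta)/N)$. We claim that for absolutely continuous $g$,

$$\|Sg-S^*g\|_2\le C\|g'\|_2/N. \tag{2.5}$$

Measure the distance between two laws by the $L^1$ distance of their df's. A sum of independent centered variables $\eta_j$ with total variance $\sigma^2$ is within $\sigma^{-2}\sum E|\eta_j|^3$ of $\mathcal N(0,\sigma^2)$; see Goldstein (2010). It follows that, for $N'\in\{N-1,N\}$ and $|i-Nt|\le1$,

$$b_{N',t}\ \text{ and }\ N\xi_{N':i}\ \text{ are both within }C\text{ of }\ \mathcal N(Nt,Nw(t)). \tag{2.6}$$

Here $\xi_{N':0}=0$ and $\xi_{N':N'+1}=1$. For the binomial variable (2.6) is immediate. For the order statistic write $\xi_{N':i}=\Gamma_i/\Gamma$, where $\Gamma_i$ and $\Gamma=\Gamma_{N'+1}$ are partial sums of standard exponential variables. With $u=i/(N'+1)$,

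$$(N'+1)\xi_{N':i}-i=(\Gamma_i-u\Gamma)-(\xi_{N':i}-u)(\Gamma-N'-1).$$

The last product has absolute mean at most 1, by the Cauchy-Schwarz inequality. The first term is a combination of independent centered exponentials with coefficients bounded by 1, and its variance is $Nw(t)+O(1)$. This proves (2.6).

Now $(Sg-S^*g)(t)=\int k(t,s)g'(s)\,ds$, where

$$\begin{aligned}k(t,s)&=P(\xi_{N:\lceil Nt\rceil}>s)-P(b_{N-1,t}+\zeta>Ns)\\&=P(b_{N,s}/N<t)-P(\xi_{N-1:\iota}\le t),\end{aligned}$$

and $\iota$ is the least integer exceeding $Ns-\zeta$. By (2.6), the first line gives $\int|k(t,s)|\,ds\le C/N$ for each $t$, and the second gives $\int|k(t,s)|\,dt\le C/N$ for each $s$. Schur's test proves (2.5).

We may assume $A(f)<\infty$. Apply (2.5) to the continuous function $g$ which equals $f$ on $[1/N,1-1/N]$ and is constant on each end cell. Since $\|f-g\|_2^2\le2/N$ and $\|g'\|_2^2\le NA(f)$, we get

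$$\|S^*Sf-f\|_2\le2\|Sf-f\|_2+\|S^*f-Sf\|_2\le CN^{-1/2}(1+A(f)^{1/2}+\beta_N).$$

The operator $S^*S$ is the Bernstein-Durrmeyer operator of degree $N-1$. By Derriennic (1981), $S^*SP_k=d_kP_k$, where $d_k=\prod_{j=1}^k(N-j)/(N+j)$ for $k<N$ and $d_k=0$ otherwise. As $d_k\le e^{-k^2/2N}$, we have $1-d_k\ge\frac13\min(1,k^2/N)$. Thus $B_N(f)\le3N^{1/2}\|S^*Sf-f\|_2$. □

**3. The 2-sample process.** We first show that the condition $A(p_\lambda)<\infty$ does not depend on $\lambda$. Put $I(f)=\int_0^1wf'^2$, with the same convention as in (1.5).

LEMMA 3.1. *For $\lambda\in\Lambda$ we have $A(p_\lambda)\le CA(p_0)$ and $I(p_\lambda)\le CI(p_0)$, where $C$ depends only on $\lambda_*$. As $\lambda\to\lambda_0$, $K_\lambda\to K_0$ and $\bar K_\lambda\to\bar K_0$ uniformly, and $p_\lambda\to p_0$ weakly in $L^2$.*

PROOF. Let $\tau=\lambda K_0+(1-\lambda)\bar K_0$, $\alpha=\lambda/\lambda_0$ and $\beta=(1-\lambda)/(1-\lambda_0)$. Then $\tau$ maps $[0,1]$ onto itself, and $\tau'=\alpha p_0+\beta(1-p_0)$ lies in $[\lambda_*,1/\lambda_*]$. Also $K_\lambda(\tau)=K_0$ and $\bar K_\lambda(\tau)=\bar K_0$. Differentiation gives

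$$p_\lambda(\tau)=\frac{\alpha p_0}{\alpha p_0+\beta(1-p_0)}. \tag{3.1}$$

The right side is a function of $p_0$ with derivative at most $\lambda_*^{-2}$. The two inequalities follow by a change of variable. Since $|\tau(t)-t|\le|\lambda-\lambda_0|$ and the $K_\lambda$, $\bar K_\lambda$ are uniformly Lipschitz, they converge uniformly. The derivatives, being uniformly bounded, converge weakly. □

The variables $H(X_j)$ and $H(Y_j)$ have densities $p/\lambda_N$ and $(1-p)/(1-\lambda_N)$, and they have a.s. the same ranks as the original observations. This leads to the following representation. Let $(\xi_j,\epsilon_j)$, $1\le j\le N$, be independent pairs, with $\xi_j$ uniform, $\epsilon_j\in\{0,1\}$ and $P(\epsilon_j=1\mid\xi_j)=p(\xi_j)$. Put $M=\sum\epsilon_j$. Given $M=m$, the labels $\epsilon_j$ arranged in the order of the $\xi_j$ have the law of $Z$.

Divide $\{1,\dots,N\}$ into two fixed sets $\mathcal S_1$ and $\mathcal S_2$, each with at least $N/3$ elements.

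LEMMA 3.2. *Suppose $\kappa=\int p(1-p)>0$. Let $Y\ge0$ be a bounded function of $\xi$ and of the labels in one of the two sets. Then, with an absolute constant $C$,*

$$E(Y\mid M=m)\le C\kappa^{-1/2}EY+CN^{1/2}e^{-\kappa N/24}\sup Y. \tag{3.2}$$

PROOF. Let the set be $\mathcal S_1$, and put $s^2=\sum_{j\in\mathcal S_2}p(\xi_j)(1-p(\xi_j))$. Given $\xi$ and the labels in $\mathcal S_1$, the characteristic function of $M$ has modulus at most $\exp\{-s^2(1-\cos\theta)\}$. By inversion, the conditional probability of $M=m$ is at most $1/s$.

The sum $s^2$ has independent terms in $[0,1]$ and mean at least $\kappa N/3$. Chernoff's bound gives $P(s^2<\kappa N/6)\le e^{-\kappa N/24}$. Hence

$$E(Y;M=m)\le(6/\kappa N)^{1/2}EY+e^{-\kappa N/24}\sup Y.$$

Since $M$ is binomial $(N,m/N)$, Stirling's formula gives $P(M=m)\ge C^{-1}N^{-1/2}$. □

The following inequality is the basis of all that follows. For $r=2$ and monotone scores the corresponding variance bound is due to Hájek (1968), and it needs no condition on $p$. Concentration bounds for smooth monotone score functions are given by Clémençon, Limnios and Vayatis (2021).

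THEOREM 3.1. *Suppose $A(p)\le A<\infty$, and let $\pi_i=Ep(\xi_{(i)})$. There is a constant $C$, depending only on $A$ and $\lambda_*$, such that $|EZ-\pi|\le C$ and*

$$\Big\|\sum a_i(Z_i-EZ_i)\Big\|_{(r)}\le Cr^{1/2}|a|\qquad\text{for all }a\in\mathbb R^N,\ r\ge2. \tag{3.3}$$

PROOF. Let $\delta=\lambda_*/4$. On $[\delta,1-\delta]$ we have $|p(t)-p(s)|^2\le A|t-s|/\delta$. Moreover $p$ takes a value in $[2\delta,1-2\delta]$ on this interval, since otherwise continuity would force $\int p\notin\Lambda$. Thus $\kappa$ has a positive lower bound depending only on $A$ and $\lambda_*$.

Let $|a|=1$ and let $\varrho_j$ be the rank of $\xi_j$. In the representation above, $\sum a_i(Z_i-\pi_i)$ becomes $Q_1+Q_2+Q_3$, where

$$Q_l=\sum_{j\in\mathcal S_l}a_{\varrho_j}[\epsilon_j-p(\xi_j)]\quad(l=1,2),\qquad Q_3=\sum_ia_i[p(\xi_{(i)})-\pi_i].$$

Before conditioning on $M$, each of these satisfies $\|Q_l\|_{(r)}\le Cr^{1/2}$. For $l=1,2$ this follows from Hoeffding's inequality given $\xi$, and for $l=3$ it is Lemma 2.1.

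Also $|Q_l|\le N^{1/2}$, and Lemma 3.2 applies to each $|Q_l|^r$. Since

$$N^{(r+1)/2}e^{-\kappa N/24}\le[12(r+1)/\kappa]^{(r+1)/2},$$

we obtain $\|\sum a_i(Z_i-\pi_i)\|_{(r)}\le Cr^{1/2}$. In particular $|\sum a_i(EZ_i-\pi_i)|\le C$ for every unit vector $a$. Both assertions follow. □

By Lemma 3.1, (1.3) and (3.3), the condition $A(p_0)<\infty$ implies

$$\Big\|\int J\,dL_N^\circ\Big\|_{(r)}\le Cr^{1/2}\|J\|_2\qquad\text{for all }J\in L^2. \tag{3.4}$$

From here on $C$ may depend on $F$, $G$ and the sequence of sample sizes, but not on $N$, $r$ or $J$.

Following Pyke and Shorack, we use a Skorokhod construction on which

$$F_m=F+m^{-1/2}U_m(F),\qquad G_n=G+n^{-1/2}V_n(G),$$

where $U_m$ and $V_n$ are independent uniform empirical processes converging uniformly a.s. to $U_0$ and $V_0$. Statements of convergence in probability or in mean refer to this construction. They imply convergence in law for the original samples. The next lemma is the classical Chernoff-Savage expansion, in the form needed here.

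LEMMA 3.3. *For arbitrary continuous $F$ and $G$ and for $J\in C^2[0,1]$,*

$$\int J\,d\tilde L_N\to_p-\int L_0J'\,dt,\qquad E\int J\,d\tilde L_N\to0.$$

*The limit is $\mathcal N(0,\sigma^2(J))$, where, with $\Phi(t)=\int_{1/2}^tp_0J'$,*

$$\lambda_0^2\sigma^2(J)=\min_\alpha\int(J-\Phi-\alpha)^2p_0+\min_\beta\int(\Phi-\beta)^2(1-p_0). \tag{3.5}$$

PROOF. Transform the observations by $H$, so that their df's become $K$ and $\bar K$. Then $T_N(J)=\int J(H_N)\,dF_m+O(1/N)$. With $\Delta(t)=H_N(t)-t$, Taylor's formula gives

$$T_N(J)-\int J\,dK=\int J\,d(F_m-K)+\int J'\Delta\,dK+\int J'\Delta\,d(F_m-K)+O(N^{-1}+\sup\Delta^2).$$

The third integral on the right is $(mN)^{-1}$ times a double sum of bounded kernels, each centered in both arguments. Its second moment is therefore $O(N^{-2})$. The last term has absolute mean $O(1/N)$.

The first two integrals have mean zero. After integration by parts, $N^{1/2}$ times their sum is

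$$-\lambda_N^{-1}\int J'\{\lambda_N^{1/2}(1-p)U_m(K)-(1-\lambda_N)^{1/2}p\,V_n(\bar K)\}\,dt.$$

By Lemma 3.1 this tends a.s. to $-\int L_0J'$.

For bounded $g$, the variance of $\int gU_0(K_0)\,dt$ equals the variance of a primitive of $g$ under the df $K_0$. The same holds for $V_0$ and $\bar K_0$, and (3.5) follows. □

**4. Convergence in admissible norms.** Let $\mathcal H$ be the Hilbert space of absolutely continuous functions $h$ with $h(0)=h(1)=0$ and $h'\in L^2$, under the inner product $\langle h,k\rangle=\int h'k'$. It contains the paths of $\tilde L_N$. The functions $e_k(t)=2^{1/2}\sin(k\pi t)/(k\pi)$ form an orthonormal basis. If the $g_k$ are independent standard normal variables, then $\sum g_ke_k$ is a Brownian bridge.

DEFINITION 4.1. A continuous seminorm $\|\cdot\|$ on $\mathcal H$ is *admissible* if

$$\varepsilon_s=\sup_{u>s}E\Big\|\sum_{k=s+1}^ug_ke_k\Big\|\to0\qquad\text{as }s\to\infty.$$

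We write $\mathfrak B$ for the Banach space obtained by factoring out the null vectors and completing. A process *lies in* $\mathfrak B$ if its Fourier sine series converges in mean in $\mathfrak B$. It is then identified with the sum of this series.

This is the setting of the abstract Wiener spaces of Gross (1967). By the series expansion of Gaussian measures (Bogachev (1998), Section 3.5), the norm of any separable Banach space which is continuously embedded in $L^1(0,1)$ and contains $U_0$ a.s. is admissible. The admissible seminorms include:

- $\sup|h|/q$, for bounded, positive, continuous $q$ on $(0,1)$ with $U_0/q\to0$ a.s. at both ends;
- $\int|h|\,d|\nu|$, whenever $\int w^{1/2}\,d|\nu|<\infty$;
- the Hölder norms of order below $\frac12$, and hence the variation norms of exponent above 2;
- $\sup_{J\in\mathcal J}|\int J\,dh|$, for any totally bounded class $\mathcal J\subset L^2$ on which $\int J\,dU_0$ has a uniformly continuous version. In particular $\mathcal J$ may be a single function.

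We shall use the comparison theorem of Talagrand (1987); see also Vershynin (2018), Section 8.6. If a finite random vector $(\eta_k)$ satisfies $\|\sum a_k\eta_k\|_{(r)}\le r^{1/2}|a|$ for all $a$ and $r$, then for any vectors $x_k$ in a seminormed space

$$E\Big\|\sum\eta_kx_k\Big\|\le C_0E\Big\|\sum g_kx_k\Big\|, \tag{4.1}$$

where $C_0$ is an absolute constant.

LEMMA 4.1. *Let $W_N$ be random elements of $\mathcal H$ such that*

$$\|\langle W_N,h\rangle\|_{(r)}\le Cr^{1/2}\|h'\|_2\qquad\text{for all }h\in\mathcal H,\ r,\ N. \tag{4.2}$$

*Suppose each sine coefficient of $W_N$ converges in probability to that of a process $W_0$ with paths in $L^2$. Then, for every admissible seminorm, $W_0$ lies in $\mathfrak B$ and $E\|W_N-W_0\|\to0$.*

PROOF. Let $\Pi_s$ denote the $s$th partial sum of the sine series. On $\mathcal H$ it is given by $\Pi_sh=\sum_{k\le s}\langle h,e_k\rangle e_k$. By (4.1) and (4.2),

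$$E\|(\Pi_u-\Pi_s)W_N\|\le C\varepsilon_s\qquad(u>s).$$

By Fatou's lemma the same holds for $W_0$, which therefore lies in $\mathfrak B$. Let $u\to\infty$ and use the continuity of the seminorm on $\mathcal H$. This gives

$$E\|W_N-W_0\|\le E\|\Pi_s(W_N-W_0)\|+2C\varepsilon_s.$$

The first term on the right tends to zero, because the coefficients converge in probability and have bounded second moments. Now let $s\to\infty$. □

THEOREM 4.1. *Suppose $F$ and $G$ are continuous, $0<P(X_1<Y_1)<1$ and $\lambda_N\to\lambda_0\in(0,1)$. The following are equivalent.*

(i) $A(p_0)<\infty$.

(ii) *For every admissible seminorm, $L_0$ lies in $\mathfrak B$ and $E\|L_N^\circ-L_0\|\to0$.*

(iii) *For every admissible seminorm, $L_N^\circ$ converges weakly in $\mathfrak B$.*

(iv) *There is a constant $C$ with $\operatorname{Var}\sum a_iZ_i\le C|a|^2$ for all $N$ and all $a\in\mathbb R^N$.*

(v) *For each $J\in L^2$ there are constants $b_N$ such that $N^{1/2}[T_N(J)-b_N]$ is bounded in probability.*

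*When these hold and $J_N\to J$ in $L^2$, the statistic $N^{1/2}[T_N(J_N)-ET_N(J_N)]$ converges in law to $\mathcal N(0,\sigma^2(J))$. The variance, which may be zero, is given by* (3.5) *with $\Phi(t)=p_0(t)J(t)-\int_{1/2}^tJp_0'$.*

PROOF. Assume (i). Then (iv) follows from Lemma 3.1 and Theorem 3.1. Statement (ii) follows from Lemma 4.1, whose hypotheses are supplied by (3.4) and by Lemma 3.3 with $J=e_k'$.

For smooth $J$ the two definitions of $\Phi$ differ by a constant. With the second definition, (2.1) shows that $\sigma$ is continuous on $L^2$. The last assertion therefore follows from Lemma 3.3 and (3.4), on approximating $J$ by smooth functions.

Clearly (ii) implies (iii), and (iv) implies (v). Statement (iii) implies (v) on taking the seminorm $|\int J\,dh|$. It remains to deduce (i) from (v).

Let $\Delta_N(J)$ be the difference of $\int J\,d\tilde L_N$ and the same quantity for an independent pair of samples. It is linear and continuous in $J$. The sets

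$$\{J\in L^2:\ \sup_NP(|\Delta_N(J)|>k)\le1/8\},\qquad k=1,2,\dots,$$

are closed by Fatou's lemma, and they cover $L^2$ by (v). By Baire's theorem one of them contains a ball. Hence, for some $k$ and $\delta>0$,

$$\sup_NP(|\Delta_N(J)|>2k)\le1/4\qquad\text{whenever }\|J\|_2\le\delta.$$

For $J\in C^2[0,1]$, Lemma 3.3 shows that $\Delta_N(J)$ converges in law to $\mathcal N(0,2\sigma^2(J))$. Consequently $\sigma(J)\le C\|J\|_2$ for all such $J$.

Let $\Phi(t)=\int_{1/2}^tp_0J'$ and $\kappa_0=\int p_0(1-p_0)$. By (3.5) there are numbers $\alpha$ and $\beta$, depending on $J$, for which

$$\int(\Phi-\alpha)^2p_0+\int(\Phi-\beta)^2(1-p_0)\le C\|J\|_2^2.$$

With $\Theta=\Phi-\alpha p_0-\beta(1-p_0)$, this reads

$$\|\Theta\|_2^2+\kappa_0(\alpha-\beta)^2\le C\|J\|_2^2. \tag{4.3}$$

For $h\in\mathcal H$, integration by parts gives

$$\int p_0hJ'=-\int\Phi h'=-\int\Theta h'-(\alpha-\beta)\int p_0h'.$$

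Suppose that $\kappa_0>0$ or that $\int p_0h'=0$. Then (4.3) bounds the right side in modulus by $C\|J\|_2\|h'\|_2$, for every smooth $J$. Hence $p_0h$ has an absolutely continuous version, and

$$\|(p_0h)'\|_2\le C\|h'\|_2. \tag{4.4}$$

If $\kappa_0>0$, let $h$ equal 1 on $[t,1-t]$ and be linear on the two remaining intervals. Then $\|h'\|_2^2=2/t$, and (4.4) gives (i).

If $\kappa_0=0$, then $p_0$ takes only the values 0 and 1, and it is not a.e. constant. There is thus a point $t_0\in(0,1)$ in no neighborhood of which $p_0$ is a.e. constant. Every $h\in\mathcal H$ with $\int p_0h'=0$ must vanish at $t_0$, since otherwise (4.4) would give $p_0$ a continuous version near $t_0$. The functional $h(t_0)=\int1_{[0,t_0]}h'$ is therefore a multiple of $\int p_0h'$ on $\mathcal H$. So $1_{[0,t_0]}$ is an affine function of $p_0$, and $p_0$ is the indicator of $[0,t_0]$ or of $[t_0,1]$. But then $P(X_1<Y_1)$ is 1 or 0, contrary to hypothesis. □

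REMARK. In the excluded case $Z$ is not random and $\tilde L_N=0$. This case cannot occur when $A(p_0)<\infty$. Every measurable function with values in $[0,1]$ and integral $\lambda_0$ occurs as a $p_0$. A continuous nowhere differentiable $p_0$ shows that Assumption 4.1 of Pyke and Shorack is not enough for (v). On the other hand, $p_0(t)=\frac12+\frac14\sin\log[t/(1-t)]$ satisfies (i) and has no limits at 0 and 1.

**5. Convergence with the Chernoff-Savage centering.** We now return to $\tilde L_N$, which is centered at $K$. The bias is governed by the quantity $B_N$ of (2.4).

THEOREM 5.1. *Under the hypotheses of Theorem 4.1 the following are equivalent.*

(i) $A(p_0)<\infty$ *and* $\sup_NB_N(p_{\lambda_N})<\infty$.

(ii) *For every admissible seminorm, $L_0$ lies in $\mathfrak B$ and $E\|\tilde L_N-L_0\|\to0$.*

(iii) *For each $J\in L^2$, $N^{1/2}[T_N(J)-\int J\,dK]$ is bounded in probability.*

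*When these hold and $J_N\to J$ in $L^2$, both $N^{1/2}[T_N(J_N)-\int J_N\,dK]$ and $N^{1/2}[T_N(J)-\int J\,dK]$ converge in law to $\mathcal N(0,\sigma^2(J))$.*

PROOF. Suppose $A(p_0)<\infty$. The derivative of $E\tilde L_N$ is $N^{1/2}\lambda_N^{-1}[EZ(t)-p(t)]$. By Theorem 3.1,

$$N^{1/2}\|EZ(\cdot)-Sp\|_2=|EZ-\pi|\le C.$$

Lemmas 2.2 and 3.1 therefore show that

$$E\tilde L_N\text{ is bounded in }\mathcal H\quad\text{if and only if}\quad\sup_NB_N(p_{\lambda_N})<\infty. \tag{5.1}$$

Under (i), then, (3.4) holds with $\tilde L_N$ in place of $L_N^\circ$. Statement (ii) and the last assertion follow as in Theorem 4.1. Clearly (ii) implies (iii).

Under (iii), Theorem 4.1 gives $A(p_0)<\infty$. By (3.4), $\int J\,dL_N^\circ$ is bounded in probability. Hence the numbers $\int J\,dE\tilde L_N$ are bounded for each $J\in L^2$. The uniform boundedness principle and (5.1) give (i). □

For $m=n=1,2,\dots$, summation over dyadic blocks shows that $B_N(p_0)$ is bounded exactly when $\sum_{k\ge s}(\int p_0P_k)^2=O(s^{-2})$. The following sufficient condition is easier to check.

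COROLLARY 5.1. *If $p_0$ is locally absolutely continuous and $\int_0^1t(1-t)p_0'(t)^2\,dt<\infty$, then all the statements of Theorems 4.1 and 5.1 hold, whatever the rate at which $\lambda_N\to\lambda_0$.*

PROOF. Clearly $A(p_0)\le2I(p_0)$. Integration by parts gives $\int wp'P_k'=k(k+1)\hat p_k$. The $P_k'$ are orthogonal for the weight $w$, with squared norms $k(k+1)$. By Bessel's inequality and Lemma 3.1,

$$B_N(p)^2\le\sum k(k+1)\hat p_k^2\le I(p)\le CI(p_0).\qquad\square$$

Suppose $F$ and $G$ have positive densities $f$ and $g$, and that $\ell=\log(f/g)$ is locally Lipschitz. With $h_0=\lambda_0f+(1-\lambda_0)g$ and $\tilde p=\lambda_0f/h_0$,

$$I(p_0)=\int[\tilde p(1-\tilde p)\ell']^2\,H_0(1-H_0)\,h_0^{-1}\,dx.$$

This is finite for any two normal laws, and for shifts of the logistic, double exponential and Cauchy laws. For a nonzero shift of the exponential law $p_0$ has a jump, so that all the statements of Theorem 4.1 fail. In such cases the result remains true away from the irregular points of $p_0$.

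THEOREM 5.2. *Let $F$ and $G$ be arbitrary continuous df's, and let $\lambda_N\to\lambda_0\in(0,1)$. Let $O\subset(0,1)$ be an open set on which $p_0$ is locally absolutely continuous with locally square integrable derivative. If $\chi\in C^1[0,1]$ has compact support in $O$, then for every admissible seminorm $\chi L_0$ lies in $\mathfrak B$ and $\|\chi\tilde L_N-\chi L_0\|\to_p0$.*

PROOF. By a partition of unity we may assume that $\chi$ is supported in $(t_1,t_2)$, where $[t_1,t_2]\subset O$. After transforming the observations by $H_0$ we may assume $F=K_0$ and $G=\bar K_0$.

Choose an absolutely continuous $p^*:[0,1]\to[0,1]$, with derivative in $L^2$, which equals $p_0$ on $[t_1,t_2]$ and has the same integrals as $p_0$ over $[0,t_1]$ and over $[t_2,1]$. To see that this is possible, consider $[0,t_1]$. If the mean of $p_0$ there lies strictly between 0 and 1, a piecewise linear function can match both this mean and the value $p_0(t_1)$. Otherwise $p_0$ is constant there and may be kept. The interval $[t_2,1]$ is treated in the same way.

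Let $F^*$ and $G^*$ have densities $p^*/\lambda_0$ and $(1-p^*)/(1-\lambda_0)$, and construct their samples from the same $U_m$ and $V_n$. By Corollary 5.1 and the proof of Theorem 5.1, the corresponding process $\tilde L_N^*$ satisfies (4.2) and converges uniformly in probability to $L_0^*$. Multiplication by $\chi$ is a bounded operator on $\mathcal H$. Hence Lemma 4.1 applies to $\chi\tilde L_N^*$, with limit $\chi L_0^*=\chi L_0$.

On $[t_1,t_2]$ the starred and unstarred df's agree, and so do the empirical df's. The partial sums $Z_1+\dots+Z_i$ therefore agree for $NH_N(t_1)\le i\le NH_N(t_2)$. The functions $K$ and $K^*$ agree on $[H(t_1),H(t_2)]$. Since $H_N(t_j)$ and $H(t_j)$ tend to $t_j$, we have $\chi\tilde L_N=\chi\tilde L_N^*$ with probability tending to one. □

REMARK. Let $J\in L^2$ vanish outside a compact subset of $O$, and take $\chi=1$ near that set. Theorem 5.2 shows that $N^{1/2}[T_N(J)-\int J\,dK]$ converges in probability to a Gaussian linear functional of $(U_0,V_0)$. Theorems 4.1(b) and 5.1(b) of Pyke and Shorack give convergence in probability on the same construction. Their statistics therefore remain asymptotically normal when any such term is added.

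**6. Several samples.** Consider $c$ independent samples of sizes $n_j$ from fixed continuous df's $F_j$, and suppose $\lambda_{Nj}=n_j/N\to\lambda_{0j}>0$. Let $H=\sum\lambda_{Nj}F_j$, $K_j=F_jH^{-1}$ and $p_j=\lambda_{Nj}K_j'$. Let $K_{0j}$ and $p_{0j}$ be the same functions for the limiting proportions. Define $\tilde L_{Nj}$ by (1.2), using $\lambda_{Nj}$, $p_j$ and the indicators of the $j$th sample. With independent bridges $U_{0j}$ from the Skorokhod construction, put

$$L_{0j}=\lambda_{0j}^{-1}\Big\{\lambda_{0j}^{1/2}U_{0j}(K_{0j})-p_{0j}\sum_{l=1}^c\lambda_{0l}^{1/2}U_{0l}(K_{0l})\Big\}. \tag{6.1}$$

THEOREM 6.1. *If $A(p_{0j})<\infty$ for all $j$, then for every admissible seminorm each $L_{0j}$ lies in $\mathfrak B$ and*

$$\sum_jE\|\tilde L_{Nj}-E\tilde L_{Nj}-L_{0j}\|\to0.$$

*If $I(p_{0j})<\infty$ for all $j$, the terms $E\tilde L_{Nj}$ may be omitted.*

PROOF. Formula (3.1) becomes $p_j(\tau)=\alpha_jp_{0j}/\sum_l\alpha_lp_{0l}$, with $\alpha_j=\lambda_{Nj}/\lambda_{0j}$. Lemmas 3.1 and 3.3 thus hold with the same proofs, the limit being (6.1). The labels now take the value $j$ with conditional probability $p_j(\xi_i)$, and only Lemma 3.2 needs a new argument.

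Join $j$ and $l$ by an edge if $\int p_{0j}p_{0l}>0$. This graph is connected. Otherwise the sum of the $p_{0j}$ over one component would be a continuous function taking only the values 0 and 1, with integral strictly between them. Fix a spanning tree. By the formula for $p_j(\tau)$ there is a $\kappa>0$ such that $\int p_jp_l\ge\kappa$ on its edges for all $N$.

Let $s_{jl}^2=\sum_{i\in\mathcal S_2}p_j(\xi_i)p_l(\xi_i)$. Given $\xi$ and the labels in $\mathcal S_1$, the characteristic function of the vector of label counts has modulus at most

$$\exp\Big\{-\sum_{j<l}s_{jl}^2[1-\cos(\theta_j-\theta_l)]\Big\}.$$

Put $\theta_c=0$, retain only the edges of the tree, and take the differences $\theta_j-\theta_l$ along these edges as new variables on the torus. This substitution preserves measure. Inversion then bounds each point probability by the product of the $s_{jl}^{-1}$ over the $c-1$ edges.

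The unconditional probability of the counts $(n_1,\dots,n_c)$ is at least $C^{-1}N^{-(c-1)/2}$. Applying Chernoff's bound to each edge, we obtain (3.2) with $\kappa^{-(c-1)/2}$ and $N^{(c-1)/2}$ in place of $\kappa^{-1/2}$ and $N^{1/2}$. Theorem 3.1 follows as before for the indicators of each sample, and Lemma 4.1 gives the first assertion. The second follows from Lemma 2.2, as in Theorem 5.1 and Corollary 5.1. □
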